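# How Much Self-Correction Can Negative Sampling Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative sampling lowers the learned value of randomly perturbed demonstration states, in the hope that a greedy policy will steer back to the demonstrations. The existing guarantee assumes that the learned function has an ideal shape. We analyze the function that the loss actually defines. In $\mathbb R^d$, with penalty slope $\lambda$, a step of length $\eta$ gains $\lambda\eta$ under the ideal function. We prove that the largest gain that can be guaranteed on all demonstration sets is exactly
$$\lambda\eta\,I_{d/2}(\kappa\eta)/I_{d/2-1}(\kappa\eta),$$
where the maximum is over all penalties and all noise densities with exponential tail rate $\kappa$, and $I_\alpha$ is the modified Bessel function. For isotropic negative samples that reach a distance $R\gg\eta$, the optimum is asymptotically $\lambda\sqrt{2/d}\,\eta^2/R$. Gaussian noise guarantees no gain at any variance. Multivariate Laplace noise attains the optimum. With it, under a local controllability assumption, the greedy policy reaches the goal from every initial state.

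## 1 Introduction

A policy learned from demonstrations has to recover from states that the expert never visited. Luo, Xu and Ma (2020) proposed to obtain this behavior from a *conservatively-extrapolated* value function,
$$V_{\rm ideal}(x)=V^{\pi_e}(\Pi_{\mathcal U}x)-\lambda|x-\Pi_{\mathcal U}x|,$$
where $\Pi_{\mathcal U}$ projects onto the demonstration states. They proved that functions of this shape induce self-correcting policies. Their algorithm, VINS, tries to learn one by adding Gaussian noise $\xi$ to a demonstration state $s$ and regressing $V(s+\xi)$ on $V(s)-\lambda|\xi|$.

The link between the algorithm and the theorem is a heuristic: $s$ should be close to the projection of $s+\xi$. However, the same negative sample can come from many demonstration states, and regression averages over all of them. Their pulls can cancel. Shrinking the noise is costly too, because the loss constrains a learned function only where negative samples fall.

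We therefore ask: *if negative samples must cover a given range, how much correction can they guarantee, and which perturbation is best?*

In Section 4, we answer this question exactly (Theorem 4.1). The main observation is that a guaranteed correction forces the noise density to satisfy the renewal equation of a killed random walk whose steps the agent can execute. The correction is then limited by the speed of an exponential tilt of that walk.

In Section 5, we give a scheme that attains the limit. For $d\ge3$ it changes one line of VINS: the Gaussian perturbation is multiplied by the square root of an exponential random variable. The learned function then satisfies a Bellman inequality on the whole state space.

Our contributions are thus: 1) a necessary and sufficient condition for a negative sampling scheme to guarantee a given correction, 2) the exact tradeoff between correction and coverage in every dimension $d\ge2$, and 3) a global bound on the time to reach the goal, with no regularity assumption on the demonstrations or their values. All results are theoretical.

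## 2 Related Work

**Imitation learning.** Compounding errors can be reduced by querying the expert (Ross et al., 2011) or perturbing it (Laskey et al., 2017). With clean demonstrations and continuous actions they can be exponential in the horizon (Simchowitz et al., 2025). The closest result to ours is Theorem 4.4 of Luo et al. (2020). It assumes the ideal shape, a Lipschitz projection onto $\mathcal U$, and a start in $\mathcal U$. We need none of these, but we assume more control authority.

**Staying near the data.** Kang et al. (2022) combine density models with Lyapunov functions. Suh et al. (2023) show that descent on a Gaussian-smoothed distance reaches the data as the noise is annealed to zero. Oh and Lee (2025) apply penalized perturbations to actions. In contrast, we fix the noise and the step length, and determine the best possible margin. Our learned function is a Nadaraya–Watson estimator. Pinelis (2020) characterizes kernels by a different shape property of that estimator, monotonicity on the line.

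**Potential theory.** Using the maximum principle to exclude spurious optima is classical in robot navigation (Connolly et al., 1990). Xu et al. (2022) use Green's functions to flow toward data. Christensen et al. (2025) noise data for an exponential time and show that the reversed process is time-homogeneous, which is also the reason Laplace noise works here. In finite state spaces, Kong et al. (2026, Appendix B.6) show that greedy ascent on a geometrically discounted occupancy reaches the goal. These works do not optimize a finite-step margin over all noise laws. Our upper bound borrows two ideas from random walk theory: Lundberg's tail bound, and tilting to the unit level set of a moment generating function (Ney and Spitzer, 1966).

## 3 Problem Setup and Challenges

The state space is $\mathbb R^d$ with $d\ge2$ and Euclidean norm $|\cdot|$. The dynamics $M^\star$ are deterministic, and each step before a goal has reward $-1$.

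A *demonstration set* consists of finitely many finite trajectories of a deterministic expert, each ending at a goal. The expert need not be optimal. List the visited states, with multiplicity and including terminal states, as $s_1,\dots,s_N$, and let $\mathcal U$ be the set they form. Let $v_i$ be minus the number of steps remaining from $s_i$, and put $H=\max_i|v_i|$.

A *scheme* is a pair $(k,\psi)$ chosen independently of the demonstrations:

- The noise density $k$ is continuous and positive on $\mathbb R^d\setminus\{0\}$ and tends to zero at infinity.
- The penalty $\psi$ is continuous, and $0\le\psi(z)\le|z|+C$ for some $C$.

Neither has to be symmetric. Given $\lambda>0$ and a target function $\bar V$, the negative sampling loss is
$$\mathbb E_{i,\ \xi\sim k}\big(\bar V(s_i)-\lambda\psi(\xi)-V(s_i+\xi)\big)^2,$$
with $i$ uniform. VINS adds this to the temporal-difference loss, using Gaussian $k$ and a norm for $\psi$.

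Negative samples miss $\mathcal U$ almost surely, so over unrestricted functions the two losses decouple. At the fixed point $V(s_i)=v_i$, and off $\mathcal U$ the continuous minimizer is the conditional mean
$$V(x)=\frac{\sum_i k(x-s_i)\,\big(v_i-\lambda\psi(x-s_i)\big)}{\sum_i k(x-s_i)}.\tag{3.1}$$
We study this function, and allow for errors in fitting it in Section 5.

**Definition 3.1 (Correction rate).** For a step length $\eta>0$, let
$$g_\eta(k,\psi)=\inf\ \frac1\lambda\Big(\max_{|y-x|\le\eta}V(y)-V(x)\Big),$$
where the infimum is over all demonstration sets, for all tasks, and all $x$ with $\operatorname{dist}(x,\mathcal U)>\eta$.

Lemma 4.3 shows that the rate does not depend on $\lambda$. Under $V_{\rm ideal}$, stepping toward the nearest demonstration state achieves rate $\eta$. Two effects separate (3.1) from this ideal.

**Gaussian noise creates traps.** Take $\xi\sim\mathcal N(0,\sigma^2I)$ and $\psi=|\cdot|$, and give the $2d$ states $\pm re_j$ a common value. By symmetry, the gradient of (3.1) at the origin vanishes and its Hessian is a multiple of the identity. Computing the trace gives
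$$\nabla^2V(0)=-\frac\lambda d\Big(\frac{d-1}{r}-\frac{2r}{\sigma^2}\Big)I.$$
For $r<\sigma\sqrt{(d-1)/2}$ the origin is a strict local maximum, and increasing $\lambda$ deepens it. Appendix A.1 constructs traps that a greedy policy cannot leave, for every $\sigma$, $\lambda$ and $\eta$.

**Pulls from different directions cancel.** Let $m(t)=\mathbb E e^{t\omega_1}$ for $\omega$ uniform on the unit sphere, and put
$$A_d(t)=\frac{m'(t)}{m(t)}=\frac{I_{d/2}(t)}{I_{d/2-1}(t)}.$$
The Bessel recurrence $1/A_d(t)=d/t+A_{d+2}(t)$, together with $0\le A_{d+2}\le1$, gives
$$\frac{t}{d+t}\le A_d(t)\le\frac td.\tag{3.2}$$

Suppose that $k$ is radial with $k(r+t)/k(r)\to e^{-\kappa t}$ as $r\to\infty$, and that $\psi=|\cdot|$. Spread states of equal value uniformly over a sphere around the origin. As its radius grows, the weight in (3.1) of the direction $\omega$, seen from $y$, becomes proportional to $e^{\kappa\omega\cdot y}$. Hence
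$$V(y)-V(0)\to\lambda|y|A_d(\kappa|y|),$$
which can be far below $\lambda|y|$.

## 4 Theoretical Motivations

One might hope to avoid this cancellation with anisotropic noise, irregular tails or another penalty. One might also fear that other demonstration sets are much worse than a distant sphere. We show that no scheme avoids the loss, and that for one scheme nothing is worse.

Define the *tail rate* of the noise by
$$\kappa(k)=\sup\{|\theta|:\mathbb E e^{\theta\cdot\xi}<\infty\}\in[0,\infty].$$
A small rate means that the tails are long in every direction.

**Theorem 4.1.** *Let $d\ge2$ and $\eta>0$.*

1. *If $\kappa(k)$ is $0$ or $\infty$, then $g_\eta(k,\psi)=0$ for every penalty. This includes all Gaussian and Student noise.*
2. *For every $\kappa\in(0,\infty)$,*
$$\max_{(k,\psi):\ \kappa(k)=\kappa}g_\eta(k,\psi)=\eta A_d(\kappa\eta).$$
*The Laplace scheme of Section 5 attains the maximum for all $\eta$ simultaneously.*

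For isotropic noise, the tradeoff can be stated using the size of the perturbations instead of their far tails.

**Corollary 4.2.** *Let $k$ be rotation invariant, and define its reach $R$ by $R^2=\mathbb E(|\xi|-\eta)_+^2$. For every penalty,*
$$g_\eta(k,\psi)\le\sqrt{\frac2d}\,\frac{\eta^2}{R}.$$
*The Laplace scheme with reach $R$ has $g_\eta\ge\sqrt{2/d}\;\eta^2/(R+2\eta)$.*

Thus negative samples that reach $n\gg1$ steps from the data can guarantee a fraction of about $\sqrt{2/d}\,/n$ of the ideal correction, and no more.

The proofs are in Appendix A. They rest on the following characterization, which removes the demonstrations from the problem.

**Lemma 4.3.** *Fix $\lambda>0$ and $g>0$. Then $g_\eta(k,\psi)\ge g$ if and only if there is a finite nonnegative measure $\nu$ on $\{|y|\le\eta\}$ such that, for all $|z|>\eta$,*
$$\int k(z-y)\,\nu(dy)=k(z),\tag{4.1}$$
$$\int\psi(z-y)k(z-y)\,\nu(dy)\le(\psi(z)-g)\,k(z).\tag{4.2}$$
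*This remains true if the expert's steps are required to be shorter than any fixed positive bound.*

Equation (4.1) says that the agent has a random move under which its posterior over the source state $s_i$ is a martingale. Inequality (4.2) says that the same move lowers the expected penalty by $g$, whichever source is the true one.

**Discussion: which demonstrations are hard?** For an arbitrary scheme, the upper bound uses suboptimal experts, whose values can differ greatly at nearby states. For the optimal scheme with $d\ge3$, the equal-valued sphere of Section 3 is already a worst case in the limit. Inconsistent values therefore cost that scheme nothing.

## 5 Main Approach

**The Laplace scheme.** Let $K_\alpha$ denote the modified Bessel function of the second kind.

> **Algorithm 1: Laplace negative sampling with tail rate $\kappa$**
>
> 1. Draw a demonstration state $s$, and independent $\tau\sim\mathrm{Exp}(1)$ and $\zeta\sim\mathcal N(0,I_d)$.
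> 2. Set $\xi=\sqrt{2\tau}\,\zeta/\kappa$.
> 3. Set $\psi(\xi)=|\xi|$ if $d\ge3$, and $\psi(\xi)=|\xi|K_1(\kappa|\xi|)/K_0(\kappa|\xi|)$ if $d=2$.
> 4. Regress $V(s+\xi)$ on $\bar V(s)-\lambda\psi(\xi)$, keeping the temporal-difference loss unchanged.

The noise is the symmetric multivariate Laplace law (Kotz et al., 2001). It satisfies $\mathbb E|\xi|^2=2d/\kappa^2$. Its moment generating function is $(1-|\theta|^2/\kappa^2)^{-1}$ for $|\theta|<\kappa$ and is infinite otherwise, so its tail rate is $\kappa$. Its density diverges at zero and $\psi(0)=0$, so (3.1) joins the values on $\mathcal U$ continuously.

**The induced policy.** Let $\mathrm{Next}(x)$ be the set of states $M^\star(x,a)$ produced by the actions that the policy searches. A policy is *$\delta$-greedy* if its next state $x'$ always satisfies
$$V(x')\ge\sup_{\mathrm{Next}(x)}V-\delta.$$
For example, suppose that a fitted $\hat V$ is $L$-Lipschitz and uniformly within $\delta_V$ of $V$, and that a model $M$ has error at most $\delta_M$. Then maximizing $\hat V(M(x,a))$ is $\delta$-greedy with $\delta=2\delta_V+2L\delta_M$.

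**Assumption 5.1 (Local control).** For every $x$, the set $\mathrm{Next}(x)$ contains the closed ball of radius $\eta$ around $x$. It also contains the recorded successor of each nonterminal demonstration state in that ball.

This holds, for instance, for position control $M^\star(x,a)=x+a$ with $|a|\le2\eta$ and expert steps of length at most $\eta$.

**Theorem 5.2.** *Use the Laplace scheme under Assumption 5.1, with any demonstration set. Put $\gamma=\min\{1,\lambda\eta A_d(\kappa\eta)\}$ and let $0\le\delta<\gamma$. From any $x_0\in\mathbb R^d$, every $\delta$-greedy policy satisfies the following.*

1. *It comes within $\delta/\lambda$ of a goal in at most $\lceil|V(x_0)|/(\gamma-\delta)\rceil$ steps.*
2. *Until then, it stays within $|V(x_0)|/\lambda$ of $\mathcal U$.*

*Moreover, $|V(x_0)|\le H+\lambda\operatorname{dist}(x_0,\mathcal U)+\lambda(1+\log N)/\kappa$.*

If $\lambda\eta A_d(\kappa\eta)\ge1$, the exactly greedy policy therefore reaches a goal within $\lceil-V(x_0)\rceil$ steps. The learned value certifies the policy's performance at every state. In particular, a policy started on a demonstration finishes no later than that demonstration.

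When $\lambda\eta A_d(\kappa\eta)\le1$, no scheme with the same tail rate has a larger error threshold. For any $\delta>\gamma$, Theorem 4.1 supplies a demonstration set and a state farther than $\eta$ from it at which standing still is $\delta$-greedy, if $\mathrm{Next}$ is the $\eta$-ball there.

The theorem follows by iterating the next inequality. Both are proved in Appendix B.

**Lemma 5.3.** *In the setting of Theorem 5.2, every $x\in\mathbb R^d$ satisfies*
$$\sup_{\mathrm{Next}(x)}V\ \ge\ \min\{V(x)+\gamma,\ 0\}.$$

The delicate case is a ball that contains demonstration states. We split the weight of each such state into two parts. One part gains by lowering the penalty, and the other gains by following the expert.

## 6 Conclusion

We determined the correction that squared-loss negative sampling can guarantee at each noise range, and gave an optimal scheme whose greedy policy reaches the goal globally. The guarantee takes fitting and model errors as inputs and does not bound them for neural networks. It also requires control in every state direction. Underactuated systems remain open. Losses other than the squared loss, and perturbations that depend on the data, fall outside our upper bound and may do better.

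## A Missing Proofs in Sections 3 and 4

### A.1 Realizing labeled points by demonstrations

**Lemma A.1.** *Let $B$ be a closed ball centered at $0$. Take finitely many points $p_j\notin B$, weights $a_j>0$ and integers $c_j$, and set*
$$h=\sum_ja_jk(\cdot-p_j),\qquad w=\sum_ja_j\big(c_j-\lambda\psi(\cdot-p_j)\big)k(\cdot-p_j).$$
*Up to an additive constant, $w/h$ can be approximated uniformly on $B$ by functions (3.1) of demonstration sets that avoid $B$ and have arbitrarily short steps.*

*Proof.* Approximating the weights by rationals, rescaling and repeating points, we may assume $a_j=1$. Shifting all labels, we may assume $c_j=-t_j$ with $t_j\ge0$.

Choose $z_j$ far out on the ray through $p_j$. Trajectory $j$ walks from $z_j$ to $p_j$ in short steps, waits there, and retraces its path. Choose the waiting time so that this palindrome has $2\ell$ steps, with the same $\ell$ for all $j$. The trajectory then waits $t_j$ more steps at $z_j$ and ends.

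Mirror-image times in the palindrome have the same position, and their values average to $-\ell-t_j$. All but $O(1)$ times are spent at $p_j$. The last $t_j$ states have values bounded independently of $\ell$. Dividing the numerator and denominator of (3.1) by $2\ell$, we get, uniformly on $B$ as $\ell\to\infty$,
$$V+\ell\ \longrightarrow\ \frac{w+\frac12\sum_jt_jk(\cdot-z_j)}{h}.$$
The extra term is arbitrarily small when the $z_j$ are far enough away.

Finally, perturb the states to make them distinct. This changes $V$ on $B$ arbitrarily little. The trajectories now come from a deterministic expert under position control, with their endpoints as goals. ∎

**Gaussian traps at every step length.** Let $2\eta<r<r'$. Put label $0$ at the points $\pm re_j$ and label $-t$ at the points $\pm r'e_j$, all with equal weight. At $x$, the ratio of the outer weight to the inner weight is proportional to
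$$\frac{\sum_j\cosh(r'x_j/\sigma^2)}{\sum_j\cosh(rx_j/\sigma^2)},$$
which is uniquely minimized at $0$. For large $t$, the value of $w/h$ at $0$ therefore exceeds its maximum on $\{\eta\le|x|\le2\eta\}$. By Lemma A.1, the same holds for $V$ on some demonstration set avoiding $\{|x|\le2\eta\}$. A policy that starts at $0$, moves at most $\eta$ per step and never lowers $V$ cannot leave $\{|x|<\eta\}$.

### A.2 Proof of Lemma 4.3

*Sufficiency.* Let $h=\sum_ik(\cdot-s_i)$ and $\operatorname{dist}(x,\mathcal U)>\eta$. Apply (4.1) and (4.2) at each $z=x-s_i$ and sum. This gives
$$h(x)\big(V(x)+\lambda g\big)\le\int h(x-y)V(x-y)\,\nu(dy)\le h(x)\max_{|y-x|\le\eta}V(y).$$

*Necessity.* Let $B=\{|y|\le\eta\}$. By Lemma A.1, every pair $(h,w)$ of that lemma satisfies
$$\max_B\frac wh\ge\frac{w(0)}{h(0)}+\lambda g.$$
The elements $\big(w|_B,\ w(0)+\lambda gh(0)\big)$ form a convex cone in $C(B)\times\mathbb R$. By the last display, this cone is disjoint from the open convex cone $\{(f,t):\max f<0,\ t>0\}$.

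The Hahn–Banach and Riesz theorems give a finite measure $\nu'\ge0$ on $B$ and a number $a\ge0$, not both zero, such that
$$\int w\,d\nu'\ge a\big(w(0)+\lambda gh(0)\big)$$
for all these pairs. Apply this to a single point $p=-z$ with label $c$. Letting $c\to\pm\infty$ yields
$$\int k(z+y)\,\nu'(dy)=a\,k(z).$$
Since $k>0$, it follows that $a>0$. Let $\nu$ be the reflection of $\nu'/a$. Then (4.1) holds, and the case $c=0$ is (4.2). ∎

### A.3 Proof of Theorem 4.1

Attainment is proved in Appendix B.1. Here we suppose that $g_\eta(k,\psi)\ge g>0$, and show that $\kappa:=\kappa(k)$ lies in $(0,\infty)$ and that $g\le\eta A_d(\kappa\eta)$.

Take $\nu$ from Lemma 4.3. It is not concentrated at $0$, since (4.1) would then give $\nu=\delta_0$, contradicting (4.2). Define
$$\Phi(\theta)=\int e^{\theta\cdot y}\nu(dy),\qquad Z(\theta)=\int e^{\theta\cdot z}k(z)\,dz.$$
When $Z(\theta)<\infty$, let $X$ and $Y$ be independent with laws $e^{\theta\cdot z}k(z)\,dz/Z(\theta)$ and $e^{\theta\cdot y}\nu(dy)/\Phi(\theta)$. By (4.1),
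$$\text{the density of }X\text{ equals }\Phi(\theta)\text{ times that of }X+Y\text{ on }\{|z|>\eta\}.\tag{A.1}$$

**Step 1: $Z(\theta)<\infty$ if and only if $\Phi(\theta)<1$.**

Suppose that $Z(\theta)<\infty$. Choose a unit vector $u$ such that $W=u\cdot Y$ is not almost surely zero and $\mathbb EW\ge0$. The function $T(t)=\mathbb P(u\cdot X>t)$ decreases strictly to zero. By (A.1),
$$T(t)=\Phi(\theta)\,\mathbb E\,T(t-W)\qquad(t\ge\eta).$$
If $\Phi(\theta)\ge1$, then $\mathbb E\,T(t-W)\le T(t)$ for $t\ge\eta$. Integrate over $[\eta,b]$ and let $b\to\infty$. Since $W$ is bounded, we obtain
$$0\ge\mathbb E\int_{\eta-W}^{\eta}T(t)\,dt>T(\eta)\,\mathbb EW\ge0.$$
The strict inequality holds because $\int_{\eta-w}^\eta T>wT(\eta)$ for every $w\ne0$. This contradiction shows that $\Phi(\theta)<1$. In particular, $q:=\Phi(0)<1$.

Conversely, $f=k-\nu*k$ is integrable and vanishes for $|z|>\eta$. Since $\nu$ has mass $q<1$, we have $k=\sum_{n\ge0}\nu^{*n}*f$ in $L^1$. Hence
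$$Z(\theta)\le e^{\eta|\theta|}\|f\|_1\sum_{n\ge0}\Phi(\theta)^n,$$
which is finite if $\Phi(\theta)<1$.

Thus $D=\{Z<\infty\}=\{\Phi<1\}$ is an open convex neighborhood of $0$, and $\kappa>0$.

**Step 2: $D$ is bounded.**

Let $au\in D$ with $a>0$ and $|u|=1$. Put $T_0(t)=\mathbb P(u\cdot\xi>t)$ and
$$\varepsilon=\sup_t\big(T_0(t)-e^{-a(t-\eta)}\big)_+.$$
The difference is nonpositive for $t\le\eta$. For $t\ge\eta$, (4.1) gives
$$T_0(t)=\int T_0(t-u\cdot y)\,\nu(dy)\le q\varepsilon+\Phi(au)\,e^{-a(t-\eta)}.$$
So $\varepsilon\le q\varepsilon$, and $\varepsilon=0$. Consequently
$$e^{-a}\ge\inf_{|u|=1}\mathbb P(u\cdot\xi>\eta+1)>0.$$
Hence $\kappa<\infty$. Fix $\theta_*\in\partial D$ with $|\theta_*|=\kappa$, and note that $\Phi(\theta_*)=1$.

**Step 3: $g\le|\nabla\Phi(\theta_*)|$.**

Let $\theta\to\theta_*$ inside $D$. By Step 1 and Fatou's lemma, $Z(\theta)\to\infty$. All moments of $X$ are finite because $D$ is open.

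Multiply (4.2) by $e^{\theta\cdot z}/Z(\theta)$ and integrate over $|z|>\eta$. Extending the integrals to $\mathbb R^d$ changes them by $O(1/Z(\theta))$. Therefore
$$g\le(1-\Phi(\theta))\,\mathbb E\psi(X)+o(1).\tag{A.2}$$

Fix $L>0$ and let $\phi(z)=\sqrt{L^2+|z|^2}$, so that $|\nabla\phi|\le1$ and $\nabla^2\phi\preceq I/L$. Integrating (A.1) against $\phi$ in the same way and using Taylor's theorem,
$$\mathbb E\phi(X)=\Phi(\theta)\,\mathbb E\phi(X+Y)+o(1)\le\Phi(\theta)\Big(\mathbb E\phi(X)+|\mathbb EY|+\frac{\eta^2}{2L}\Big)+o(1).$$
Now $\Phi(\theta)\,\mathbb EY=\nabla\Phi(\theta)$, $\psi\le\phi+C$ and $\Phi(\theta)\to1$. With (A.2), this gives $g\le|\nabla\Phi(\theta_*)|+\eta^2/(2L)$. Let $L\to\infty$.

**Step 4: $|\nabla\Phi(\theta_*)|\le\eta A_d(\kappa\eta)$.**

Since $\nu$ is supported in $\{|y|\le\eta\}$, we have $\Delta\Phi\le\eta^2\Phi$. The function
$$\Psi(\theta)=\frac{m(\eta|\theta|)}{m(\eta\kappa)}$$
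satisfies $\Delta\Psi=\eta^2\Psi$, and $\Psi\le1=\Phi$ on $\partial D$. At a negative interior minimum, $\Phi-\Psi$ would have a negative Laplacian, which is impossible. Hence $\Phi\ge\Psi$ on $\bar D$, with equality at $\theta_*$.

By convexity, $\theta_*\cdot\nabla\Phi(\theta_*)\ge1-q>0$. Since $\theta_*$ maximizes $|\theta|$ on $\bar D=\{\Phi\le1\}$, the gradient there is a positive multiple of $\theta_*$. Comparing the left derivatives of $\Phi(t\theta_*)$ and $\Psi(t\theta_*)$ at $t=1$ yields
$$|\nabla\Phi(\theta_*)|\le\eta\,\frac{m'(\eta\kappa)}{m(\eta\kappa)}=\eta A_d(\kappa\eta).\qquad∎$$

### A.4 Proof of Corollary 4.2

For the upper bound we may assume $g_\eta>0$ and use the notation of Appendix A.3. Then $R<\infty$. Since $k$ is rotation invariant, $D$ is the open ball of radius $\kappa$. Average the identity $\Phi=1$ over $\partial D$ and use $m(t)\ge1+t^2/(2d)$:
$$1=\int m(\kappa|y|)\,\nu(dy)\ge q+\frac{\kappa^2}{2d}\int|y|^2\,\nu(dy).$$

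The rotational average $\bar\nu$ of $\nu$ also satisfies (4.1), and its first moment is zero. The function $\phi(z)=(|z|-\eta)_+^2$ vanishes for $|z|\le\eta$ and has a $2$-Lipschitz gradient. Hence
$$R^2=\mathbb E\int\phi(\xi+y)\,\bar\nu(dy)\le qR^2+\int|y|^2\,\nu(dy).$$
The two displays give $R^2\le2d/\kappa^2$. By Theorem 4.1 and (3.2),
$$g_\eta\le\frac{\kappa\eta^2}{d}\le\sqrt{\frac2d}\,\frac{\eta^2}{R}.$$

For the Laplace scheme, Minkowski's inequality gives $\sqrt{2d}/\kappa=(\mathbb E|\xi|^2)^{1/2}\le R+\eta$. By Theorem 4.1 and (3.2),
$$g_\eta\ge\frac{\eta^2}{d/\kappa+\eta}\ge\sqrt{\frac2d}\,\frac{\eta^2}{R+2\eta}.\qquad∎$$

## B Missing Proofs in Section 5

Write $g_*=\eta A_d(\kappa\eta)$, and identify radial functions with their profiles.

### B.1 A mean-value inequality

The Laplace density is $\kappa^2G$, where $(\kappa^2-\Delta)G=\delta_0$ and $G(r)\propto r^{-\alpha}K_\alpha(\kappa r)$ with $\alpha=d/2-1$. We have
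$$-G'/G=\kappa K_{\alpha+1}(\kappa r)/K_\alpha(\kappa r)\ge\kappa.$$
We also use the standard representation (Watson, 1944, §7.3)
$$\sqrt t\,e^tK_\alpha(t)\ \propto\ \int_0^\infty e^{-u}u^{\alpha-1/2}\Big(1+\frac u{2t}\Big)^{\alpha-1/2}du.$$
This function of $t$ is nonincreasing for $d\ge3$ and increasing for $d=2$. For $d=2$ it follows that $K_1(t)/K_0(t)\le1+1/(2t)$. So in every dimension
$$r\le\psi(r)\le r+\frac1{2\kappa},\tag{B.1}$$
and $\psi$ is an admissible penalty.

Put $F=\psi G$. We claim that the distribution $(\kappa^2-\Delta)F$ is a locally integrable function satisfying
$$(\kappa^2-\Delta)F\ge2\kappa G.\tag{B.2}$$

- For $d\ge3$, away from zero it equals $-2G'-(d-1)G/r$. This is at least $2\kappa G$ because $r^{(d-1)/2}e^{\kappa r}G$ is nonincreasing. Near zero it is $O(r^{1-d})$, and there is no point mass because $F'=O(r^{2-d})$.
- For $d=2$, we have $G=K_0(\kappa r)/(2\pi)$ and $F=-\partial_\kappa G$. Differentiating the equation for $G$ in $\kappa$ gives equality.

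Fix $x$. Let $\mathsf S_tf$ be the mean of $f$ on the sphere $|y-x|=t$, divided by $m(\kappa t)$. Green's formula for the ball reads
$$f(x)=\mathsf S_tf+\int\Gamma_t(|y-x|)\,(\kappa^2-\Delta)f(y)\,dy,\tag{B.3}$$
where
$$\Gamma_t(r)=\Big(G(r)-G(t)\frac{m(\kappa r)}{m(\kappa t)}\Big)\mathbf 1_{r<t}.$$
It applies when $f$ is smooth near $x$ and near the sphere, and $(\kappa^2-\Delta)f$ is a locally finite measure. Since $G(t)/m(\kappa t)$ decreases, $0\le\Gamma_t\le G$ and $\Gamma_t$ is nondecreasing in $t$.

**Lemma B.1.** *Let $r=|x-s|\notin\{0,\eta\}$ and $p=\Gamma_\eta(r)/G(r)\in[0,1]$. Then*
$$\mathsf S_\eta G(\cdot-s)=(1-p)\,G(r),\qquad \mathsf S_\eta F(\cdot-s)\le\big(\psi(r)-(1-p)g_*\big)\,G(r).$$

*Proof.* By (B.3), $\mathsf S_tG(\cdot-s)=G(r)-\Gamma_t(r)$ for $t\ne r$. This gives the identity. It also shows that, for almost every $t\le\eta$, the mean of $G(\cdot-s)$ on the sphere of radius $t$ is at least $(1-p)G(r)\,m(\kappa t)$.

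By (B.2), (B.3) and integration in polar coordinates,
$$F(r)-\mathsf S_\eta F(\cdot-s)\ge(1-p)G(r)\cdot2\kappa\int\Gamma_\eta(|z|)\,m(\kappa|z|)\,dz.$$
To evaluate the last factor, apply (B.3) to $f(y)=\partial_\kappa m(\kappa|y-x|)$. This function satisfies
$$f(x)=0,\qquad \mathsf S_\eta f=g_*,\qquad(\kappa^2-\Delta)f=-2\kappa\,m(\kappa|y-x|).$$
Hence the factor equals $g_*$. ∎

**Attainment in Theorem 4.1.** For $r>\eta$ we have $p=0$. Lemma B.1 then gives (4.1) and (4.2) with $g=g_*$, where $\nu$ is uniform on the sphere of radius $\eta$ and has mass $1/m(\kappa\eta)$. By Lemma 4.3, the Laplace scheme has $g_\eta\ge g_*$. ∎

### B.2 Proof of Lemma 5.3

Let $b=\sup_{\mathrm{Next}(x)}V$, and note that $V\le0$. If a terminal demonstration state lies within $\eta$ of $x$, then $b=0$ and we are done. Otherwise, writing $r_i=|x-s_i|$, Assumption 5.1 gives
$$b\ge v_i+1\quad\text{whenever }r_i\le\eta.\tag{B.4}$$
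This settles the case $x\in\mathcal U$.

Let $x\notin\mathcal U$. We may assume that no $r_i$ equals $\eta$, since otherwise we can use radii increasing to $\eta$ and pass to the limit. On the sphere of radius $\eta$ around $x$ we have $V\le b$, that is,
$$\sum_i\big[(v_i-b)\,G(\cdot-s_i)-\lambda F(\cdot-s_i)\big]\le0.$$
Apply $\mathsf S_\eta$, use Lemma B.1 for each $s_i$, and rearrange:
$$\sum_iG(r_i)\big(v_i-\lambda\psi(r_i)-b\big)\le\sum_iG(r_i)\big(p_i(v_i-b)-(1-p_i)\lambda g_*\big).$$
If $p_i>0$, then $r_i<\eta$ and (B.4) gives $v_i-b\le-1$. So each bracket on the right is at most $-p_i-(1-p_i)\lambda g_*\le-\gamma$. Dividing by $\sum_iG(r_i)$ yields $V(x)-b\le-\gamma$. ∎

### B.3 Proof of Theorem 5.2

By Lemma 5.3,
$$V(x_{t+1})\ge\min\{V(x_t)+\gamma,\,0\}-\delta.$$
Each step therefore either arrives in $\{V\ge-\delta\}$ or raises $V$ by at least $\gamma-\delta$. Unless the episode has already ended at a goal, the policy reaches that set within $\lceil|V(x_0)|/(\gamma-\delta)\rceil$ steps, and $V$ does not decrease before then.

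By (3.1) and (B.1), every $x$ satisfies
$$V(x)\le\max_i\big(v_i-\lambda|x-s_i|\big).$$
If $V(x)\ge-\delta>-1$, a maximizing $s_i$ must be terminal and within $\delta/\lambda$ of $x$. This proves part 1. The same inequality gives $\lambda\operatorname{dist}(x_t,\mathcal U)\le|V(x_t)|\le|V(x_0)|$, which is part 2.

The bound on $|V(x_0)|$ is immediate if $x_0\in\mathcal U$. Otherwise, let $r_i=|x_0-s_i|$, $r_0=\min_ir_i$ and $w_i=G(r_i)/\sum_jG(r_j)$. Since $e^{\kappa r}G(r)$ is nonincreasing, $w_ie^{\kappa(r_i-r_0)}\le1$ for each $i$. Summing over $i$ and applying Jensen's inequality gives
$$\sum_iw_ir_i\le r_0+\frac{\log N}{\kappa}.$$
Together with (B.1) and $|v_i|\le H$, this completes the proof. ∎
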